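# Interval identification of natural effects by a convexity argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a binary outcome and a binary mediator, Doretti and Stanghellini (2024) bounded the natural direct, natural indirect and total effects on the odds-ratio scale while allowing for unmeasured confounders of the outcome. We give a short proof of these bounds under the same conditions. Each counterfactual risk is an average of two probabilities, and both the odds and the reciprocal odds are convex functions of a probability. The two resulting inequalities, multiplied together, give all the bounds. The proof needs no auxiliary sensitivity parameter, derivative, limit or case distinction. It also yields a narrower interval for the total effect and applies unchanged to categorical mediators.

## 1 Introduction

Mediation analysis asks how much of the effect of an exposure on an outcome passes through an intermediate variable. Natural direct and indirect effects (Robins and Greenland, 1992; Pearl, 2001) give a counterfactual answer, but their point identification rests on assumptions that the data cannot verify.

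Several authors have therefore traded point identification for weaker assumptions. Sjölander (2009) gives non-parametric bounds when the mediator is confounded, and Miles et al. (2017) treat polytomous mediators without cross-world independence. Ding and VanderWeele (2016) and Sjölander and Waernbaum (2024) give bounds indexed by the strength of mediator-outcome confounding.

Doretti and Stanghellini (2024), henceforth DS, allow both exposure-outcome and mediator-outcome confounding, which enter through an unknown shift of the outcome logit. Their derivation, the only earlier one known to us, builds on marginalization formulas for logistic models (Stanghellini and Doretti, 2019; Doretti et al., 2022). They apply Bayes' rule twice to express the counterfactual odds through the distribution of the mediator given the outcome. One probability from this distribution is taken as a sensitivity parameter. Its range is found by differentiating in the shift and computing two limits, separately for each sign of the mediator-outcome association. The range is then carried back to the odds through an affine relation.

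In this paper, we replace all these steps with the definition of a convex function, used twice. Convexity is a familiar tool for studying the non-collapsibility of odds ratios (Neuhaus and Jewell, 1993; Colnet et al., 2023). In particular, Sadatsafavi et al. (2021) apply Jensen's inequality to risks whose logits undergo a common shift. Our contribution is the observation that the DS bounds are built from arithmetic and harmonic means of conditional odds, so that convexity gives them directly.

Section 2 sets out the framework, and Section 3 contains the assumptions, the bounds and their complete proof. Sections 4 and 5 deal briefly with sampling variability and with a numerical example. Section 6 concludes.

## 2 Background

### 2.1 Notation and assumptions

Let $X$ be an exposure of any type, $M$ a binary mediator, $Y$ a binary outcome and $C$ a set of covariates. We fix a covariate value $c$, an active exposure level $x$ and a reference level $x^\star$. All probabilities and independence statements are conditional on $C=c$, which is dropped from the notation. The letters $s$ and $t$ denote levels in $\{x,x^\star\}$.

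We write $M(t)$, $Y(s)$ and $Y(s,m)$ for the usual counterfactuals. We assume consistency, by which a counterfactual equals the observed variable when its arguments take their observed values. We also assume composition, $Y(s)=Y(s,M(s))$. Define the counterfactual odds

$$
\Omega_{s,t}=\frac{P(Y(s,M(t))=1)}{P(Y(s,M(t))=0)}.
$$

On the odds-ratio scale (VanderWeele and Vansteelandt, 2010), the Natural Direct Effect (NDE), Natural Indirect Effect (NIE) and Total Effect (TE) are

$$
\mathrm{OR}^{\mathrm{NDE}}=\frac{\Omega_{x,x^\star}}{\Omega_{x^\star,x^\star}},\qquad
\mathrm{OR}^{\mathrm{NIE}}=\frac{\Omega_{x,x}}{\Omega_{x,x^\star}},\qquad
\mathrm{OR}^{\mathrm{TE}}=\frac{\Omega_{x,x}}{\Omega_{x^\star,x^\star}}=\mathrm{OR}^{\mathrm{NDE}}\,\mathrm{OR}^{\mathrm{NIE}}. \tag{1}
$$

From now on, $(s,t)$ is one of the three pairs that occur in (1).

The observed variables follow the models

$$
\operatorname{logit}P(Y=1\mid X=s,M=m)=r_\beta(s,m),\qquad
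\operatorname{logit}P(M=1\mid X=t)=r_\gamma(t),
$$

where $r_\beta$ and $r_\gamma$ are arbitrary real-valued functions. We abbreviate

$$
\pi_t(m)=P(M=m\mid X=t),\qquad \gamma_t=r_\gamma(t),\qquad \delta_s=r_\beta(s,1)-r_\beta(s,0).
$$

### 2.2 Point identification

Under cross-world independence and with no unmeasured confounding, the mediation formula (Pearl, 2001) reads

$$
P(Y(s,M(t))=1)=\sum_m \pi_t(m)\,P(Y=1\mid X=s,M=m).
$$

We do not use this formula, but it suggests the route. Under the DS conditions the counterfactual risk is still an average with the known weights $\pi_t(m)$. The difference is that the odds of the risks being averaged are known only up to a common factor.

## 3 Interval identification

The conditions of DS are the following.

*(a) No unmeasured exposure-mediator confounding:* $M(t)\perp\!\!\!\perp X$ for $t\in\{x,x^\star\}$.

*(b) Partially constant cross-world dependence:* for $m=0,1$,

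$$
P(Y(x,m)=1\mid M(x^\star)=m)=P(Y(x,m)=1\mid M(x)=m).
$$

*(c) Common logit shift:* there is an unknown real number $\psi$ such that, for $s\in\{x,x^\star\}$ and $m=0,1$,

$$
\operatorname{logit}P(Y(s,m)=1\mid M(s)=m)=\psi+r_\beta(s,m).
$$

DS introduce (c) as a parametrization. We list it as a condition because their derivation cancels the same $\psi$ across mediator levels and across exposure levels. Appendix A shows that the bounds can fail if $\psi$ varies with either.

The bounds depend on the data through the average observed odds and the average observed reciprocal odds,

$$
A_{s,t}=\sum_m\pi_t(m)\,e^{r_\beta(s,m)},\qquad
B_{s,t}=\sum_m\pi_t(m)\,e^{-r_\beta(s,m)}.
$$

To derive them, fix $(s,t)$ and put $p_m=P(Y(s,m)=1\mid M(t)=m)$. By (b) and (c), $p_m/(1-p_m)=e^{\psi+r_\beta(s,m)}$. By (a) and consistency, $P(M(t)=m)=\pi_t(m)$. The law of total probability therefore gives

$$
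P(Y(s,M(t))=1)=\sum_m\pi_t(m)\,p_m. \tag{2}
$$

The functions $\frac{p}{1-p}=\frac1{1-p}-1$ and $\frac{1-p}{p}=\frac1p-1$ are both convex on $(0,1)$. Applying each to the average in (2), we get

$$
\Omega_{s,t}\le\sum_m\pi_t(m)\frac{p_m}{1-p_m}=e^{\psi}A_{s,t},\qquad
\frac1{\Omega_{s,t}}\le\sum_m\pi_t(m)\frac{1-p_m}{p_m}=e^{-\psi}B_{s,t}. \tag{3}
$$

Multiply the first inequality for one pair by the second for another pair. The shift cancels, leaving $\Omega_{s,t}/\Omega_{s',t'}\le A_{s,t}B_{s',t'}$, and exchanging the two pairs gives a lower bound. Thus, **under (a)–(c), for any two pairs $(s,t)$ and $(s',t')$,**

$$
\boxed{\ \frac{1}{B_{s,t}\,A_{s',t'}}\ \le\ \frac{\Omega_{s,t}}{\Omega_{s',t'}}\ \le\ A_{s,t}\,B_{s',t'}\ } \tag{4}
$$

Every effect in (1) is such a ratio, so the proof is complete.

To write (4) in the form given by DS, let $h(z)=1+e^z$. Since $\pi_t(m)=e^{m\gamma_t}/h(\gamma_t)$,

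$$
A_{s,t}=e^{r_\beta(s,0)}\,\frac{h(\gamma_t+\delta_s)}{h(\gamma_t)},\qquad
B_{s,t}=e^{-r_\beta(s,0)}\,\frac{h(\gamma_t-\delta_s)}{h(\gamma_t)}. \tag{5}
$$

With $R=e^{r_\beta(x,0)-r_\beta(x^\star,0)}$, the endpoints of (4) for the two natural effects are then

$$
\begin{aligned}
\ell^{\mathrm{NDE}}&=\frac{R\,h(\gamma_{x^\star})^2}{h(\gamma_{x^\star}-\delta_x)\,h(\gamma_{x^\star}+\delta_{x^\star})}, &
u^{\mathrm{NDE}}&=\frac{R\,h(\gamma_{x^\star}+\delta_x)\,h(\gamma_{x^\star}-\delta_{x^\star})}{h(\gamma_{x^\star})^2},\\[2mm]
\ell^{\mathrm{NIE}}&=\frac{h(\gamma_x)\,h(\gamma_{x^\star})}{h(\gamma_x-\delta_x)\,h(\gamma_{x^\star}+\delta_x)}, &
u^{\mathrm{NIE}}&=\frac{h(\gamma_x+\delta_x)\,h(\gamma_{x^\star}-\delta_x)}{h(\gamma_x)\,h(\gamma_{x^\star})}.
\end{aligned}
$$

Taking logarithms, and adding the first two lines below to obtain the third, we have

$$
\begin{gathered}
\log\ell^{\mathrm{NDE}}\le\log\mathrm{OR}^{\mathrm{NDE}}\le\log u^{\mathrm{NDE}},\\
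\log\ell^{\mathrm{NIE}}\le\log\mathrm{OR}^{\mathrm{NIE}}\le\log u^{\mathrm{NIE}},\\
\log\ell^{\mathrm{NDE}}+\log\ell^{\mathrm{NIE}}\le\log\mathrm{OR}^{\mathrm{TE}}\le\log u^{\mathrm{NDE}}+\log u^{\mathrm{NIE}}.
\end{gathered} \tag{6}
$$

These are exactly the three identification intervals of DS.

For the total effect, it is better to apply (4) directly to the pairs $(x,x)$ and $(x^\star,x^\star)$. This gives

$$
K\,\ell^{\mathrm{NDE}}\ell^{\mathrm{NIE}}=\frac1{B_{x,x}A_{x^\star,x^\star}}\ \le\ \mathrm{OR}^{\mathrm{TE}}\ \le\ A_{x,x}B_{x^\star,x^\star}=\frac{u^{\mathrm{NDE}}u^{\mathrm{NIE}}}{K}, \tag{7}
$$

where

$$
K=A_{x,x^\star}B_{x,x^\star}=1+\pi_{x^\star}(0)\,\pi_{x^\star}(1)\,\bigl(e^{\delta_x/2}-e^{-\delta_x/2}\bigr)^2.
$$

Each end of the TE interval in (6) thus moves inward by $\log K$, which is positive unless $\delta_x=0$. Moreover, (7) does not require (b), since it uses (3) only with $s=t$.

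## 4 Uncertainty intervals

DS account for sampling variability by widening the estimated bounds with delta-method standard errors, following Vansteelandt et al. (2006). The form of (4) also shortens this calculation. Up to sign, each log-endpoint is the sum of one $\log A$ term and one $\log B$ term.

Put $\varepsilon=1$ for $A$ and $\varepsilon=-1$ for $B$, and let $w=e^{\gamma_t+\varepsilon\delta_s}/h(\gamma_t+\varepsilon\delta_s)$. By (5), the gradient of $\log A_{s,t}$ or $\log B_{s,t}$ with respect to $\bigl(r_\beta(s,0),r_\beta(s,1),\gamma_t\bigr)$ is

$$
\bigl(\varepsilon(1-w),\ \varepsilon w,\ w-\pi_t(1)\bigr).
$$

All the derivatives needed for (6) and (7) are signed sums of these entries.

## 5 Application

We illustrate the gain from (7) with the rounded coefficients that DS report for smoking ($X$, in pack-years), emphysema ($M$) and lung cancer ($Y$). Consider a man with body mass index 28.5, and take $x=50$ and $x^\star=10$. The fitted models give $\gamma_x=-0.93$, $\gamma_{x^\star}=-1.61$, $\delta_x=\delta_{x^\star}=1.25$ and $\log R=0.80$, so that $\log K\approx0.22$. The plug-in bounds, which ignore sampling error, are as follows.

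| Log odds ratio | Lower bound | Upper bound |
|---|---:|---:|
| NDE | 0.58 | 1.02 |
| NIE | −0.12 | 0.41 |
| TE, from (6) | 0.46 | 1.43 |
| TE, from (7) | 0.68 | 1.21 |

The width of the TE interval falls from 0.97 to 0.53.

## 6 Discussion

The DS bounds express one elementary fact, stated in (3): the odds of an average risk lie between the harmonic and arithmetic means of the individual odds. A common logit shift multiplies both means by $e^\psi$, and this factor disappears from any odds ratio. The arithmetic mean $A_{s,t}$ is the quantity behind the rare-outcome formulas of Valeri and VanderWeele (2013). The harmonic mean $1/B_{s,t}$ is its counterpart for an outcome that almost always occurs.

Steps (2)–(4) never use the fact that $M$ has two values. Hence (4) holds for any mediator with finitely many values of positive probability, provided that (b) and (c) hold at each value. We make no claim that the intervals are sharp, since the two inequalities multiplied in (4) need not be close to equality at the same $\psi$.

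## Appendix A. Role of the common shift

This appendix is not needed for the proof. It shows that (c) belongs to the statement of the result, because (a) and (b) alone do not imply (6).

Take $x=1$ and $x^\star=0$. Let $X$, $Z$, $M(0)$ and $M(1)$ be independent Bernoulli variables with means $1/2$, $1/2$, $1/4$ and $3/4$. For a function $f$ with values in $\{0,1\}$, set

$$
Y(s,m)=\begin{cases}Z & \text{if } X=s,\\ f(s,m) & \text{if } X\ne s,\end{cases}
$$

and let $M=M(X)$ and $Y=Y(X,M)$.

Condition (a) holds by construction. Condition (b) holds because $Y(s,m)$ is a function of $(X,Z)$, which is independent of $(M(0),M(1))$. The observed outcome $Y=Z$ is independent of $(X,M)$, so $r_\beta\equiv0$ and $A_{s,t}=B_{s,t}=1$. The bounds (6) would therefore force all three odds ratios to equal 1. However,

$$
P(Y(s,M(t))=1)=\frac14+\frac12\sum_m\pi_t(m)f(s,m).
$$

If $f(s,m)=s$, the shift is $(2s-1)\log3$, which depends on the exposure level only, and $\mathrm{OR}^{\mathrm{NDE}}=3/(1/3)=9$. If $f(s,m)=m$, the shift is $(2m-1)\log 3$, which depends on the mediator level only, and $\mathrm{OR}^{\mathrm{NIE}}=(5/3)/(3/5)=25/9$. Neither kind of constancy can therefore be dropped.

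We claim no priority for treating (c) as a separate assumption. We recall the name "logit constancy" being used for such a condition in a later version of the work of DS, which we have not been able to consult. All comparisons here are with the May 2024 text.
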